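# HOW LONG SAFE RESOLVING TAKES: A TIGHT EXPONENT FOR MULTIPLAYER STAGE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified resolving lets the seats of a multiplayer game revise a blueprint in turn while the Nash gap stays under a ceiling. We ask how many updates any such procedure needs. In two-player zero-sum games two safe updates reach an equilibrium. For any fixed number $n\ge3$ of seats, in constant-sum simultaneous-move games with $N$ actions and payoffs in $[-1,1]$, the worst case is $N^{\Theta(\log N/\tau^2)}$ updates. Here the ceiling is the blueprint's gap plus a budget $\tau$ between $N^{-c}$ and a small constant, and the worst case ranges over blueprints from which an equilibrium can be reached with no budget at all. The lower bound is unconditional and already holds when the third seat has a single action. In our example, strictly profitable $0$-certified updates lead to an exact equilibrium. Yet every path under the ceiling that lowers the gap by $\tau$ has length $N^{\Omega(\log N/\tau^2)}$, even if the seats move together continuously. No sharper certificate, better schedule or additional computation removes this cost.

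## 1 INTRODUCTION

*Certified Resolving at Every Seat* (Anonymous, 2026) gives a linear program whose solution is a unilateral update with a guaranteed bound on the Nash gap. The seats can run it in turn, and a ledger keeps the gap from exceeding its initial value. On three-player Kuhn poker the re-anchored dynamics roughly halves the gap, although eight of twelve runs are still moving after 60 steps. No rate of progress is proved.

Several things could be slowing the method down. Its certificate is conservative, its objective is greedy, and its seat order is fixed. One may hope that a better design always makes quick progress, at least when safe progress is possible.

We show that the ceiling alone rules this out. The profiles under the ceiling can form a corridor that leads to an exact equilibrium and is about as long as the space of mixed strategies allows. At accuracy $\tau$ a mixed strategy carries $O(\log^2N/\tau^2)$ bits that matter for payoffs. Our game keeps a counter in a constant fraction of that many bits. To lower the gap, the seats must pass through every value of the counter.

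We make three contributions.

- **We bound every safe resolver from below.** For $\tau\ge N^{-c}$ and any blueprint gap between $C\tau$ and a small constant, we construct a three-player zero-sum game in which certified updates can reach an equilibrium, but lowering the gap by $\tau$ under budget $\tau$ takes $N^{\Omega(\log N/\tau^2)}$ updates (Theorem 1).
- **We match the exponent.** With a fixed number of seats, raising the ceiling by $\tau$ shortens any route to $N^{O(\log N/\tau^2)}$ updates (Theorem 2).
- **We build the counter without logarithmic losses.** This needs a small family of deviations that controls the overflow of a stored vector (Lemma 2), and a counter of linear size that tolerates a constant fraction of errors (Proposition 2).

## 2 RELATED WORK

**Safe resolving.** Burch et al. (2014) introduced safe resolving for two-player zero-sum games. With more players, Li & Huang (2026) certify an update after it is delivered, and Anonymous (2026) optimises a certificate and composes it across seats. These results bound the harm done by updates. We bound the number of updates needed for progress, and know of no earlier lower bound on it.

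**Quasi-polynomial bounds for equilibria.** The exponent $\log^2N/\tau^2$ comes from the sampling argument of Althöfer (1994) and Lipton et al. (2003). Theorem 2 is a direct application of it. Conditional running-time lower bounds use birthday repetition (Aaronson et al., 2014; Babichenko et al., 2016; Rubinstein, 2016). Unconditional bounds are known for search that proposes profiles without seeing the payoffs (Daskalakis & Papadimitriou, 2009; Ben Daniel, 2026). Our resolver knows the whole game, which has an obvious pure equilibrium, so these bounds do not apply.

The closest technique is that of Golowich (2026), who shows that finding a $\tau$-equilibrium takes time $N^{(\log N/\tau^2)^{1-o(1)}}$ under the PCP and ETH conjectures for PPAD. He embeds a scaled cube in the convex hull of few actions and polices the cube with extra deviations. Section 4 uses a variant of both devices. His deviations may name an arbitrary coordinate in each block, which costs logarithmic factors in the exponent. Lemma 2 avoids that cost.

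**Reconfiguration.** Solution spaces of Boolean formulas can have exponential diameter (Gopalan et al., 2009). Reconfiguration remains PSPACE-hard when a constant fraction of the constraints may fail (Hirahara & Ohsaka, 2024; Guruswami et al., 2023). From the latter works we take the idea of keeping several encoded copies of a state and rewriting one while its checks are switched off. Their reductions use probabilistically checkable proofs. We need linear size, and use expander codes instead (Tanner, 1981; Sipser & Spielman, 1996).

## 3 PRELIMINARIES AND THE LENGTH OF A SAFE ROUTE

**Games and certificates.** A *stage game* has $n$ seats that move simultaneously, each with at most $N\ge2$ actions, and payoffs in $[-1,1]$. At a mixed profile, seat $p$ has payoff $u_p$, best-response value $\mathrm{BRV}_p$ and gain $r_p=\mathrm{BRV}_p-u_p$. The Nash gap is $\mathsf{Gap}=\max_p r_p$. Logarithms are binary.

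The subgame being resolved is the whole game, so an *update* replaces one seat's mixed strategy. Suppose an update by seat $i$ changes $u_p$ by $\delta_p$ and $\mathrm{BRV}_p$ by $D_p$. In this setting it is *$\tau$-certified* in the sense of Anonymous (2026) if
$$\max\Big(r_i-\delta_i,\ \max_{j\ne i}\big(r_j+[D_j]_+-\delta_j\big)\Big)\le \mathsf{Gap}+\tau, \tag{1}$$
with $r$ and $\mathsf{Gap}$ evaluated before the update. The left side is an upper bound on the new gap.

**Definition 1 (Safe route).** A *route* is a finite sequence of updates. A route from a blueprint $\beta$ is *$\tau$-safe* if every profile on it has gap at most $\mathsf{Gap}(\beta)+\tau$.

Certified updates whose non-negative budgets sum to at most $\tau$ form a $\tau$-safe route. The round-robin dynamics of Anonymous (2026), with or without re-anchoring, produces $0$-safe routes.

**Proposition 1 (Two easy cases).** *(a) In a two-player zero-sum stage game, every blueprint has a $0$-safe route of two updates to an equilibrium. (b) In any stage game, if every update receives a fresh budget $\tau>0$, then $n\lceil4/\tau\rceil$ certified updates reach an equilibrium.*

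*Proof.* (a) Let $e_p$ be the amount by which seat $p$'s strategy fails to guarantee the value, so that $r_1+r_2=e_1+e_2$. Replace the strategy with larger $e_p$ by a minimax strategy. The new gap is at most $\min_p e_p\le\mathsf{Gap}(\beta)$. Then replace the other strategy.

(b) Move each seat to its part of a fixed equilibrium in steps of $\ell_1$-length at most $\tau/2$. Each step has $|\delta_p|,|D_p|\le\tau/2$. □

With a third seat and a cumulative budget the answer changes. We measure the length of a continuous path of profiles in the sum of the seats' $\ell_1$ norms.

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $N$ be sufficiently large, $\tau\ge N^{-c}$ and $C\tau\le g\le c$. There is a three-player zero-sum stage game, in which seat 3 has one action, and a blueprint $\beta$ of gap $g$ such that:*

*(a) a route of $0$-certified updates, each strictly profitable for its mover, leads from $\beta$ to an exact Nash equilibrium;*

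*(b) every continuous path from $\beta$ that keeps $\mathsf{Gap}\le g+\tau$ and ends with $\mathsf{Gap}\le g-\tau$ has length at least $2N^{c\log N/\tau^2}$.*

*In particular, every $\tau$-safe route that lowers the gap by $\tau$ has at least $N^{c\log N/\tau^2}$ updates.*

The last sentence follows from (b). The gap is convex in any one seat's strategy, so each update of a safe route spans a segment under the ceiling, of length at most 2.

**Theorem 2 (Shortening).** *Let $0<\tau\le1$. If a route joins two profiles of a stage game with gap at most $h$ throughout, then a route of $N^{O(n^4\log N/\tau^2)}$ updates joins them with gap at most $h+\tau$ throughout.*

*Proof.* Put $k=\lceil8n^2\tau^{-2}\ln(4nN^n)\rceil$. By Hoeffding's inequality and a union bound, each mixed strategy has a *rounding*: an average of $k$ pure actions that preserves every seat's payoff, against every pure profile of the others, to within $\tau/2n$. Fix one rounding for each strategy. Rounding any set of seats changes the gap by at most $\tau$.

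Round every profile of the route. The result is a route through a set of at most $N^{nk}$ profiles. Erase its loops, and attach the original endpoints with $n$ updates each. □

**Corollary 1 (Tight exponent).** *Fix $n\ge3$. Consider constant-sum stage games and blueprints that have a $0$-safe route to an equilibrium. For large $N$ and $N^{-c}\le\tau\le c/C$, the worst-case length of a shortest $\tau$-safe route to an equilibrium is $N^{\Theta(\log N/\tau^2)}$. The same holds for two-player general-sum games.*

*Proof.* Combine the two theorems. For $n>3$ add seats with one action and zero payoff. For $n=2$ delete seat 3. □

## 4 STORING A VECTOR IN A MIXED STRATEGY

**Coordinates.** Let $\ell$ be a large integer and $p$ an odd prime. Put $d=2p$ and $m=\ell^2d$. We assume throughout that
$$m\le2^{\kappa\ell},\qquad\kappa=10^{-7}. \tag{2}$$
Eventually $\ell=\Theta(\log N)$ and $d=\Theta(\tau^{-2})$. From here on, all implied constants are absolute.

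View $Z\in\mathbb R^m$ as an $\ell\times\ell$ array of cells $Z_{ij}\in\mathbb R^d$. Each row and each column has $\ell d$ coordinates. We normalise
$$\langle Z,Z'\rangle=\tfrac1m\sum_tZ_tZ'_t,\qquad\|Z\|=\tfrac1m\sum_t|Z_t|.$$
A dot denotes the ordinary inner product of $\mathbb R^d$.

**Lemma 1 (Two frames).** *There are sets $V_1,V_2\subset[-1,1]^d$, with at most $d^2$ vectors in total, such that $|v\cdot v'|\le\sqrt d$ for all $v\in V_1$ and $v'\in V_2$. For either set $V$ and each $y\in[-1,1]^d$, some $b_y:V\to[-1,1]$ satisfies $\mathbb E_{v\in V}[b_y(v)v]=y/(5\sqrt d)$.*

The proof is in Appendix A.1.

**Workers.** A *worker* of seat 1 is an action $a=(i,v,s)\in[\ell]\times V_1\times\{\pm1\}^\ell$. Its vector $X(a)$ has cells $X(a)_{ij}=5\ell\sqrt d\,s_jv$ in row $i$ and is zero elsewhere. Workers of seat 2 are defined in the same way from columns and $V_2$. A row meets a column in one cell, so workers $a,a'$ of different seats satisfy
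$$|\langle X(a),X(a')\rangle|\le25\sqrt d,\qquad\|X(a)\|\le5\sqrt d. \tag{3}$$

Every $Z\in[-1,1]^m$ is the mean vector of a mixture of either seat's workers. For seat 1, draw $i$ and $v$ uniformly and give $s_j$ mean $b_{Z_{ij}}(v)$. Seat 2 is symmetric.

**Overflow.** Other mixtures have mean vectors outside the cube. Two seats could then fake a large inner product by aligning a few large coordinates. The next lemma detects this with only $2^{O(\ell)}$ inequalities. A *row transversal* is a set with at most one coordinate in each row, and a *column transversal* is defined likewise.

**Lemma 2 (Overflow control).** *There are families $\mathcal T_1$ of row transversals and $\mathcal T_2$ of column transversals, each of size $2^{O(\ell)}$, with the following property. Suppose $e,e'\in\mathbb R^m_{\ge0}$ satisfy $\sum_{t\in T}e_t\le\nu\ell$ for all $T\in\mathcal T_1$ and $\sum_{t\in T}e'_t\le\nu'\ell$ for all $T\in\mathcal T_2$. Then*
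$$\|e\|\le\nu,\qquad\|e'\|\le\nu',\qquad\langle e,e'\rangle\le13\nu\nu'.$$

The proof is in Appendix A.2.

## 5 A MAZE WITH NO SHORTCUT

We next choose linear inequalities that admit a walk on the Boolean cube but no short approximate walk with the same endpoints. Let $\operatorname{sgn}$ act coordinatewise, with $\operatorname{sgn}0=1$.

**Proposition 2 (Maze).** *There are absolute constants $\varepsilon_0,\zeta\in(0,1)$ for which the following exist: distinct strings $z_0,\dots,z_L=z^*$ in $\{\pm1\}^m$, consecutive ones differing in one coordinate, and a family $\Phi$ of $2^{O(\ell)}$ affine functions on $\mathbb R^m$, such that:*

*(i) each $\varphi\in\Phi$ has constant term $O(1)$, and its coefficients in any one row have absolute sum $O(1/\ell)$;*

*(ii) every $z_t$ satisfies $\varphi(z_t)\le0$ for all $\varphi\in\Phi$, and $|\langle X(a),z_t\rangle|\le120$ for all workers $a$ of either seat;*

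*(iii) if $Z^0=z_0,Z^1,\dots,Z^J$ are real vectors, $J<2^{m/30}$, and all the numbers*
$$\|Z^j-Z^{j-1}\|,\qquad\|Z^j-\operatorname{sgn}Z^j\|,\qquad\varphi(Z^j)\quad(\varphi\in\Phi)$$
*are at most $\varepsilon_0$, then $\langle Z^J,z^*\rangle\le1-4\zeta$.*

*Proof sketch.* A deterministic machine counts through all words of an expander code of dimension $\Omega(m)$, using only shifts and additions. The string holds two encoded configurations and a switch. One configuration may be rewritten while the other is checked, and the switch can move only when the two are adjacent. The code stops errors from accumulating, so an approximate walk decodes to an exact walk on configurations. Masks give the bound in (ii). Appendix A.3 contains the full proof. □

## 6 THE GAME

Seats 1 and 2 are paid for the correlation of their mean vectors. A violated inequality gives the other seat a profitable deviation. Keeping the gap low therefore keeps both vectors near one Boolean string inside the maze.

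**Actions.** Each of the two seats has its workers, one *exit* action, and some *tests*. Every non-worker action has vector $X(a)=z^*$. The *probes* of seat $k\in\{1,2\}$ are the following functions of its action $a$:

1. the zero function;
2. $\frac1\ell\sum_{t\in T}(\theta_tX(a)_t-|\theta_t|)$, for each $T\in\mathcal T_k$ and $\theta\in\{-1,0,1\}^T$;
3. $\mathbf 1[a\text{ is not a worker}]-\frac12(1+\langle X(a),z^*\rangle)$;
4. for seat 1 only, $\varphi(X(a))$ for each $\varphi\in\Phi$.

Each probe takes a single non-positive value on all non-workers. A seat has one test for each probe of the other seat, and hence $2^{O(\ell)}$ actions.

By (3) and Proposition 2(i), all probe values are $O(\sqrt d)$. So there is an absolute $c_1\in(0,1/2]$ such that $\eta=c_1/\sqrt d$ satisfies
$$18\eta|\psi(a)|\le1,\qquad\eta|\langle X(a),X(a')\rangle|\le1,\qquad\eta\|X(a)\|\le1 \tag{4}$$
for all probes $\psi$ and all actions $a,a'$ of different seats.

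**Payoffs.** Let $B\in[120\eta,1]$ and $\Lambda=3/\zeta$. A seat that plays $a$ against $a'$ receives
$$\begin{cases}B+18\eta\,\psi(a')&\text{if }a\text{ is the test for probe }\psi,\\[2pt] \eta\langle X(a),X(a')\rangle-\Lambda\,\mathbf 1[a\text{ is a worker and }a'\text{ is a test}]&\text{otherwise.}\end{cases}$$
Seat 3 has one action and receives $-u_1-u_2$, so $r_3=0$. We rescale the payoffs to $[-1,1]$ at the end.

**What a small gap forces.** At a mixed profile, let $Z,Z'$ be the mean vectors of seats 1 and 2, and let $\bar Z,\bar Z'$ be their truncations to $[-1,1]^m$. Let $w,w'$ be the probabilities of playing a worker. Let $\nu,\nu'\ge0$ be the largest expected values of the respective probes. Define the *defect*
$$E=\nu+\nu'+1-\langle\bar Z,\bar Z'\rangle\ge0.$$
Call the profile *tame* if $\nu,\nu'\le1$ and $w,w'\ge\zeta$.

**Lemma 3 (The gap controls the defect).** *At a tame profile, $\mathsf{Gap}\ge B-\eta+\eta E$. Moreover, $\nu$, $\nu'$, $\|Z-\operatorname{sgn}Z\|$ and $\|Z-Z'\|$ are at most $E$.*

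*Proof.* Let $\pi,\pi'$ be the probabilities of playing a test. By (4),
$$u_1\le\eta\langle Z,Z'\rangle-\Lambda w\pi'+3\pi,\qquad u_2\le\eta\langle Z,Z'\rangle-\Lambda w'\pi+3\pi'.$$
Since $\Lambda w,\Lambda w'\ge3$, we get $u_1+u_2\le2\eta\langle Z,Z'\rangle$.

The probes of the second kind let us apply Lemma 2 to $e=|Z-\bar Z|$ and $e'=|Z'-\bar Z'|$. Hence
$$\langle Z,Z'\rangle\le\langle\bar Z,\bar Z'\rangle+\nu+\nu'+13\nu\nu'\le\langle\bar Z,\bar Z'\rangle+8(\nu+\nu').$$
The tests give $\mathrm{BRV}_1+\mathrm{BRV}_2\ge2B+18\eta(\nu+\nu')$. Subtracting,
$$2\,\mathsf{Gap}\ge r_1+r_2\ge2(B-\eta+\eta E).$$

For $x,y\in[-1,1]$, both $1-|x|$ and $|x-y|$ are at most $1-xy$. Together with $\|e\|\le\nu$ and $\|e'\|\le\nu'$, this gives the remaining bounds. □

**The blueprint.** Put $\omega_t=(t/2L)^2$, $W_0=z_0$ and $W_t=(1-\omega_t)z_t+\omega_tz_{t-1}$ for $1\le t\le L$. Since $z_{t-1}$ and $z_{t+1}$ differ in exactly two coordinates,
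$$\langle W_t,W_{t+1}\rangle=1-\tfrac2m(1+\omega_t-\omega_{t+1}). \tag{5}$$
This increases strictly with $t$ and lies in $[1-\frac2m,\,1-\frac3{2m}]$. Also $\langle W_L,z^*\rangle=1-\frac1{2m}$.

In the blueprint $\beta$, seats 1 and 2 play mixtures of workers with means $W_0$ and $W_1$. Given $g\in[120\eta,1/2]$, set $B=g+\eta\langle W_0,W_1\rangle$.

*Proof of Theorem 1.* **Part (a).** For $t=1,\dots,L-1$, the seat at $W_{t-1}$ moves to a mixture of workers with mean $W_{t+1}$. Next the seat at $W_{L-1}$ moves to exit, and then the other seat does.

Against any of these strategies, Proposition 2(ii) shows that a worker earns at most $120\eta$. Exit earns at most $\eta$. Every probe has non-positive expectation, so the best test is the zero test. Thus both best-response values equal $B$ throughout, and $\mathsf{Gap}(\beta)=g$.

By (5), each update raises both payoffs by the same $\delta\in(0,2\eta/m]$. In (1) the terms of seats 1 and 2 equal $\mathsf{Gap}-\delta$. The term of seat 3 is $2\delta\le B-\eta\le\mathsf{Gap}$. So these updates are profitable and $0$-certified.

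Both seats now earn $\eta$, and the gap is $B-\eta$. Let seat 1 and then seat 2 switch to the zero test. Each switch gains $B-\eta$ and leaves the other seat's payoff and best-response value unchanged. Seat 3's term in (1) is $B-\eta$, the current gap, so both switches are $0$-certified. At the end both seats earn their best-response value $B$.

**Part (b).** Put $\varepsilon=\min(\varepsilon_0/2,\zeta/4)$, and suppose $\varepsilon\eta/2\le\tau\le\varepsilon\eta$. For large $\ell$,
$$g\le B-\eta+2\eta/m\le B-\eta+\varepsilon\eta/4.$$
By Lemma 3, every tame profile has $\mathsf{Gap}>g-\tau$, and every tame profile under the ceiling has $E\le2\varepsilon$.

Take a path as in (b), of finite length $\mathcal L$. Cut it into $J=\lceil\mathcal L/\varepsilon\eta\rceil$ arcs of length at most $\varepsilon\eta$. By (4), along one arc each of $\nu,\nu',w,w'$ changes by at most $\varepsilon$, and $Z$ moves by at most $\varepsilon$ in norm.

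Suppose $J<2^{m/30}$. We show by induction that all the cut points are tame. The blueprint is tame, with $Z=z_0$. If the points up to the current one are tame, their mean vectors satisfy the hypotheses of Proposition 2(iii). At the current point, therefore,
$$\langle Z,z^*\rangle\le1-4\zeta,\qquad\langle Z',z^*\rangle\le1-4\zeta+2\varepsilon.$$
The third probe gives $w,w'\ge2\zeta-3\varepsilon$. At the next point we then have $w,w'\ge2\zeta-4\varepsilon\ge\zeta$ and $\nu,\nu'\le3\varepsilon\le1$. So that point is tame too.

The endpoint is thus tame and has gap above $g-\tau$, a contradiction. Since $\eta\ge c_1/\sqrt m$, for large $\ell$ we conclude
$$\mathcal L\ge\varepsilon\eta(2^{m/30}-1)\ge2\cdot2^{m/40}.$$

**Parameters.** All payoffs have absolute value at most $R=2\Lambda+4$. Given the $N,\tau,g$ of the theorem, apply the construction with $R\tau$ and $Rg$, and divide the payoffs by $R$.

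Choose $\ell=\Theta(\log N)$ so that each seat has at most $N$ actions. If $c$ is small, Bertrand's postulate gives an odd prime $p$ with $\varepsilon\eta/2\le R\tau\le\varepsilon\eta$. Then $m=\Theta(\log^2N/\tau^2)$, and $\tau\ge N^{-c}$ implies (2) for small $c$ and large $N$. Finally, $C=240/\varepsilon$ and $c\le1/2R$ ensure $Rg\in[120\eta,1/2]$. □

## 7 CONCLUSION

In multiplayer stage games, a ceiling on the Nash gap can force $N^{\Theta(\log N/\tau^2)}$ updates even when profitable certified updates lead to equilibrium. On our example, round-robin certified resolving and every safe refinement of it either never lowers the gap by $\tau$ or takes that long. A polynomial bound on the number of updates must therefore restrict the game or relax the ceiling.

Three limits remain. The lower bound requires $\tau\ge N^{-c}$. It also requires the budget to be at most a small constant fraction of the blueprint's gap. The route of Theorem 2 respects the ceiling, but its certificates need not sum to $\tau$.

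## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A PROOFS

### A.1 Proof of Lemma 1

We use the standard mutually unbiased bases (Wootters & Fields, 1989). Identify $\mathbb R^d$ with $\mathbb C^p$, so that the dot product is the real part of the Hermitian product $(\cdot,\cdot)$. For $a,b\in\mathbb Z_p$ let $\chi_{a,b}(t)=e^{2\pi\mathrm i(at^2+bt)/p}$. Split $\mathbb Z_p$ into sets $A_1,A_2$ of size at least $p/3$, and put
$$V_k=\{\chi_{a,b},\ \mathrm i\chi_{a,b}:a\in A_k,\ b\in\mathbb Z_p\}.$$
For $a\ne a'$, the product $(\chi_{a,b},\chi_{a',b'})$ is a quadratic Gauss sum of modulus $\sqrt p$. This proves the first claim.

Let $\theta$ be a Euclidean unit vector. For each $a$, Parseval's identity gives $\mathbb E_b|(\chi_{a,b},\theta)|^2=1$. Averaging over all $a$ and $b$ gives $\mathbb E|(\chi_{a,b},\theta)|^4\le2$, because the sum and the sum of squares of two elements of $\mathbb Z_p$ determine the unordered pair. Hence, for $v$ uniform in $V_k$,
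$$\mathbb E(v\cdot\theta)^2=\tfrac12,\qquad\mathbb E(v\cdot\theta)^4\le3.$$
Hölder's inequality gives $\mathbb E|v\cdot\theta|\ge(1/2)^{3/2}/\sqrt3>1/5$.

The compact convex set $\{\mathbb E[b(v)v]:|b|\le1\}$ has support function $\mathbb E|v\cdot\theta|$. It therefore contains the Euclidean ball of radius $1/5$, and so contains $y/(5\sqrt d)$. □

### A.2 Proof of Lemma 2

**The families.** Put $M=\ell d$, and index the positions within a row by $[M]$, in the same way for every row. A sequence $(t_1,\dots,t_M)\in[M]^M$ *hits* a nonempty set $A\subseteq[M]$ if one of its first $\lceil M/|A|\rceil$ terms lies in $A$.

A random sequence hits $A$ with probability at least $1-1/\mathrm e$. Among $25M$ independent sequences, fewer than half hit $A$ with probability at most $\exp(-50M(1/2-1/\mathrm e)^2)<2^{-M}$. So we can fix $25M$ sequences such that every $A$ is hit by at least half of them.

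The family $\mathcal T_1$ consists of:

- the $M$ *straight* transversals $\{(i,t):i\in[\ell]\}$;
- for each fixed sequence, all sets $\{(i,t_{n_i}):i\in I\}$ with $I\subseteq[\ell]$ and $\sum_{i\in I}\log n_i\le2\ell$.

A set of the second kind has $16^\ell\prod_{i\in I} n_i^{-2}\ge1$. Each sequence therefore contributes at most $16^\ell(1+\pi^2/6)^\ell$ sets. Define $\mathcal T_2$ symmetrically.

The straight transversals show that $e$ has mean at most $\nu$ on every column, and $e'$ has mean at most $\nu'$ on every row. In particular $\|e\|\le\nu$ and $\|e'\|\le\nu'$.

**Row thresholds.** Let $e_i^{(k)}$ be the $k$-th largest entry of $e$ in row $i$, and put
$$\lambda_i=\max_{k\in[M]}\big(e_i^{(k)}-\nu\log\lceil M/k\rceil\big)\ge0.$$
For a maximising $k$, let $A_i$ be the positions of the $k$ largest entries. By averaging, some fixed sequence hits $A_i$ for a set $I$ of rows carrying at least half of $\sum_i\lambda_i$. For each $i\in I$ there is then an $n_i$ with
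$$\lambda_i\le e_{i,t_{n_i}}-\nu\log n_i.$$

Since $\log M\le\ell$, we can split $I$ into groups that all have $\sum\log n_i\le2\ell$ and, except possibly the last, have $\sum\log n_i\ge\ell$. Each group gives a member of $\mathcal T_1$. So $\sum\lambda_i$ is at most $\nu\ell$ on the last group and at most $0$ on the others. Thus $\mathbb E_i\lambda_i\le2\nu$.

**The product.** Put $f_{i,t}=[e_{i,t}-\lambda_i]_+$. The $k$-th largest entry of $f$ in any row is at most $\nu\log(2M/k)$, so
$$\langle f,f\rangle\le\nu^2\int_0^1\log^2(2/x)\,dx\le9\nu^2.$$
Define $\lambda'_j$ and $f'$ from the columns of $e'$ in the same way. At a coordinate of cell $(i,j)$, using $f\le e$,
$$ee'\le\lambda_ie'+\lambda'_je+ff'.$$
By the row and column means above, each of the first two terms averages to at most $2\nu\nu'$. The third averages to at most $9\nu\nu'$ by Cauchy–Schwarz. □

### A.3 Proof of Proposition 2

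We identify bits with signs. The weight $|\cdot|$ and the distance $\operatorname{dist}$ of bit strings are always relative to their length.

**Step 1: the code.** Choose $G=\mathbb F_2^r$ with $7|G|\le\ell d<14|G|$. A *register* is a function $f:G\to\mathbb F_2^\ell$. Its shifts are $f^{+a}(x)=f(x+a)$. We place seven registers in the array, with bit $f(x)_i$ in row $i$. Each takes more than $m/14$ coordinates, and the remaining coordinates are padding.

Put $\gamma=1/100$ and $\rho=\gamma^2/16$. The Gilbert–Varshamov bound gives a linear code $\mathcal D\subseteq\mathbb F_2^\ell$ of dimension at least $0.9\ell$ and distance at least $\gamma$. Let $\mathcal C_0$ be a subcode of dimension $\lceil3\ell/4\rceil$.

Choose $a_1,\dots,a_\ell\in G$ on which every nontrivial character has mean at most $\gamma/8$ in absolute value. As in Alon & Roichman (1994), a random choice works: it fails with probability at most $2|G|e^{-\gamma^2\ell/128}$, which is below 1 by (2).

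Write $f^\sharp(x)_i=f(x+a_i)_i$, and define
$$\operatorname{viol}(f)=\mathbb E_x\big[\operatorname{dist}(f(x),\mathcal C_0)+\operatorname{dist}(f^\sharp(x),\mathcal C_0)\big],\qquad\mathcal C=\{f:\operatorname{viol}(f)=0\}.$$
The code $\mathcal C$ is linear, is closed under shifts, and contains the constant functions with values in $\mathcal C_0$. Counting constraints shows that its dimension $k$ is at least $\ell|G|/2\ge m/28$. We claim that
$$\hat f\in\mathcal C\ \text{ and }\ |f+\hat f|\le\rho\quad\Longrightarrow\quad|f+\hat f|\le2\operatorname{viol}(f). \tag{6}$$

Put $e=f+\hat f$, so that $\operatorname{viol}(e)=\operatorname{viol}(f)$. Regard bit $(x,i)$ as an edge from a left vertex $x$ to a right vertex $x+a_i$. Call a vertex *heavy* if $e$ has weight above $\gamma/2$ on its edges. On each side the heavy vertices have density at most $2|e|/\gamma$. By the expander mixing lemma, the fraction of edges with two heavy ends is at most
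$$(2|e|/\gamma)^2+(\gamma/8)(2|e|/\gamma)\le|e|/2.$$
At every other vertex, the distance of the local word to $\mathcal C_0$ equals its weight. Hence $\operatorname{viol}(e)\ge|e|/2$, which proves (6). In particular, distinct words of $\mathcal C$ are more than $\rho$ apart.

**Step 2: the counter.** Write $f(x)=\sum_{S\subseteq[r]}y_S\prod_{j\in S}x_j$, with coefficients $y_S\in\mathbb F_2^\ell$. Order the sets $S$ by non-increasing size, starting with $S_1=[r]$. List the bits of the coefficients in this order, and call the position of the first nonzero bit the *lead* of $f$. Choose a basis $b_1,\dots,b_k$ of $\mathcal C$ with strictly increasing leads.

Let $G_S$ be the subgroup supported on $S$. Then
$$\sum_{a\in G_S}f^{+a}(x)=\sum_{S'\supseteq S}y_{S'}\prod_{j\in S'\setminus S}x_j. \tag{7}$$
If all coefficients before $y_S$ vanish, this is the constant $y_S$.

A *configuration* consists of a control state and data $(f,h)\in\mathcal C^2$. The control states are $(S,j)$ for $0\le j\le|G_S|$, the states $[S,y]$ for $y\in\mathcal C_0$, and *halt*. The instructions are as follows.

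1. From $(S,j-1)$ go to $(S,j)$ and add $f^{+a}$ to $h$, where $a$ is the $j$-th element of $G_S$.
2. From $(S,|G_S|)$, under the guard that $h$ is the constant $y$, go to $[S,y]$ and add $y$ to $h$.
3. From $[S,0]$ go to $(S',0)$, where $S'$ follows $S$. If $S$ is last, go to halt.
4. From $[S,y]$ with $y\ne0$, if the first nonzero bit of $y$, read as a bit of $y_S$, is the lead of $b_t$, go to $(S_1,0)$ and add $b_1+\dots+b_t$ to $f$.

Every configuration has at most one successor, and at most one instruction joins any two states. Each data map is an involution on pairs of registers. It preserves $\mathcal C^2$ and at most doubles the larger of the errors in the two registers.

Start in state $(S_1,0)$ with $f=b_1+\dots+b_k$ and $h=0$. Suppose a pass begins with $h=0$ and $f=\sum_tn_tb_t\ne0$, where $n_t\in\{0,1\}$. By (7), the machine finds the least $t$ with $n_t=1$, restores $h=0$, and flips $n_1,\dots,n_t$. This subtracts one from $\sum_tn_t2^{t-1}$. The machine therefore reaches the final configuration $(\text{halt},0,0)$, after at least $2^k-1$ steps.

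Running instructions backwards gives no shortcut, an observation due to Lewis & Papadimitriou (1982). Since successors are unique and the final configuration has none, every configuration in its undirected component reaches it by running forwards. The time this takes changes by one across each edge. So the undirected distance from the initial to the final configuration is at least $2^k-1\ge2^{m/30}$.

**Step 3: masks.** Name the seven registers $\mu$ and $(q^P,f^P,h^P)$ for $P\in\{0,1\}$. We call $\mu$ the switch and each triple a *block*. Divide the coordinates into six *fields*: $\mu$, $q^0$, $q^1$, the two data pairs, and the padding.

Fix an order on the coordinates. Call a sign vector on a field *flat* if each of its prefixes $y$, extended by zeros, satisfies $|\langle X(a),y\rangle|\le15$ for every worker $a$. The squared coefficients of $\langle X(a),\cdot\rangle$ sum to at most $25/\ell$. There are at most $m^22^\ell$ workers and at most $m$ prefixes. By Hoeffding's inequality, a random sign vector fails to be flat with probability at most
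$$2m^32^\ell e^{-4.5\ell}\le4^{-\ell}.$$

Fix flat padding. For each of $\mu,q^0,q^1$, fix a mask whose sum with each of the $2^\ell$ constant functions is flat. These three registers are always stored with their masks added, and we omit those masks from the notation.

For the data, draw $m+1$ random masks. One mask makes a given pair $(f,h)$ flat in both data fields with probability at least $1/2$. There are at most $2^m$ pairs, so we can fix the masks so that every pair has a suitable one.

A *label* consists of a control state and the index of a data mask. By (2) there are at most $2^{0.9\ell}$ labels, and we identify them with distinct words of $\mathcal D$. A block *holds* a configuration with error $e$ if, for some label with that control state:

- $q^P$ is within $e$ of the constant function with that label;
- after the label's mask is removed, both data registers are within $e$ of the configuration's data.

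**Step 4: checks.** A *statistic* is a function $\psi(z)=\mathbb E_{\mathbf x}\psi_{\mathbf x}(z)$ on strings, where $\mathbf x$ is a uniform tuple of $O(1)$ elements of $G$, such that:

- $0\le\psi_{\mathbf x}\le O(1)$, and flipping one bit changes $\psi_{\mathbf x}$ by $O(1/\ell)$;
- in each row, $\psi_{\mathbf x}$ reads $O(1)$ bits, each from a fixed register at a fixed shift of a fixed entry of $\mathbf x$.

Sums and products of boundedly many statistics are statistics, by using independent tuples. Besides $\operatorname{viol}$, we use the statistics
$$\alpha_0=1-|\mu|,\qquad\alpha_1=|\mu|,\qquad\operatorname{gate}_\lambda(q)=\mathbb E_x[\gamma-\operatorname{dist}(q(x),\lambda)]_+,$$
$$\operatorname{lab}(q)=\mathbb E_{x,x'}\big[\operatorname{dist}(q(x),\text{labels})+\operatorname{dist}(q(x),q(x'))\big].$$

For labels $\lambda,\lambda'$ of blocks 0 and 1, define one more statistic $\Delta_{\lambda\lambda'}$. It equals 1 if no instruction joins their states. Otherwise, unmask both blocks according to these labels and apply the instruction's data map to the source block. Let $\Delta_{\lambda\lambda'}$ be the sum of the two register distances from the result to the target block. If the instruction has a guard $h=y$, add the source block's $|h+y|$.

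The *checks* are the following statistics, for all $P,\lambda,\lambda'$:
$$\alpha_P\operatorname{lab}(q^P), \tag{8}$$
$$\alpha_P\operatorname{gate}_\lambda(q^P)\big(\operatorname{viol}(f)+\operatorname{viol}(h)\big), \tag{9}$$
$$\alpha_0\alpha_1\operatorname{gate}_\lambda(q^0)\operatorname{gate}_{\lambda'}(q^1)\,\Delta_{\lambda\lambda'}. \tag{10}$$
In (9), $(f,h)$ is the data of block $P$ unmasked according to $\lambda$.

We now turn the checks into affine functions. Let $A=O(1)$ be such that $A/\ell$ bounds the effect of one bit on every term $\psi_{\mathbf x}$ of every check. Let $T$ be the set of coordinates that $\psi_{\mathbf x}$ reads. For each check, each $\mathbf x$ and each pattern $s\in\{\pm1\}^T$, put into $\Phi$ the function
$$\varphi(Z)=\psi_{\mathbf x}(s)-\frac A\ell\sum_{t\in T}(1-s_tZ_t). \tag{11}$$
There are $2^{O(\ell)}$ such functions, and they satisfy (i). If all checks vanish at a string $z$, then every $\psi_{\mathbf x}(z)=0$, and the bound on bit flips gives $\varphi(z)\le0$.

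**Step 5: the walk.** Store each configuration of the run with a mask that makes its data flat. Begin with the first two configurations in blocks 0 and 1, and with $\mu=0$. Change $\mu$ to all ones. Write the third configuration into block 0, and change $\mu$ back to zero. Continue in this way until the block holding the final configuration has $\alpha_P=1$. Rewrite each field one bit at a time, in the fixed order.

While block $P$ is being rewritten we have $\alpha_P=0$, so every check involving it vanishes. A block that is not being rewritten holds a configuration exactly, and only the gate of its true label is nonzero. While $\mu$ moves, the blocks hold consecutive configurations. Thus all checks vanish along the walk.

A partly rewritten field equals its old value, minus a prefix of that value, plus a prefix of its new value. Every string of the walk is therefore a signed sum of at most eight prefixes of flat vectors. This gives the bound $8\cdot15=120$. Erasing loops makes the strings distinct, and (ii) follows.

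**Step 6: no shortcut.** Let $Z^0,\dots,Z^J$ be as in (iii), and put $z^j=\operatorname{sgn}Z^j$. Apply (11) with $s=z^j|_T$ and average over $\mathbf x$. Each bit read lies at a uniform site of its register, so every check satisfies
$$\psi(z^j)\le\varepsilon_0+O(\|Z^j-z^j\|).$$
Hence there is $\xi=O(\varepsilon_0)$ such that all checks are at most $\xi$ at every $z^j$, and consecutive strings differ by at most $\xi$ in each register. We take $\varepsilon_0$ small enough for the finitely many inequalities below.

Call block $P$ *active* if $\alpha_P\ge1/4$. By (8), the control register of an active block is within $4\xi$ of a constant label. The gate of that label is then at least $\gamma/2$. Put $\xi'=16\xi/\gamma$, which we may assume is below $\rho/2$.

*Cleaning.* If an active block holds a configuration with error $\rho$, then it holds it with error $\xi'$. Indeed, its label is the one just found, since $\rho+4\xi<\gamma$. Check (9) bounds both violations by $8\xi/\gamma$, and (6) applies.

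*Handover.* Suppose both blocks are active and one holds a configuration with error $\xi'$. Then the other holds an adjacent configuration with error $\xi'$.

To see this, note that (10) gives $\Delta\le64\xi/\gamma^2<1$ for the two labels, so an instruction joins their states. Apply its involution to the exact data of the known configuration. The result is a pair of codewords within $2(\xi'+\Delta)\le\rho$ of the other block's unmasked data. If there is a guard $h=y$, the source's exact $h$ is within $2\xi'+3\Delta\le\rho$ of the codeword $y$, so the guard holds exactly. The two configurations are therefore adjacent, and cleaning reduces the error to $\xi'$.

*Tracking.* We maintain a *current* block that has $\alpha_P\ge1/3$ and holds a configuration with error $\xi'$. At first this is block 0, with the initial configuration. After one step the block is still active and has error at most $\xi'+\xi\le\rho$, so cleaning applies. If now $\alpha_P<1/3$, hand over to the other block, which has $\alpha_{1-P}>2/3$. The tracked configuration moves along at most one edge per step. Since $J<2^{m/30}$, it is not the final configuration at time $J$.

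Suppose $z^J$ were within $\rho/2$ of $z^*$ in every register. Then the switch would force the current block to be the one that holds the final configuration in $z^*$. That block would hold both the tracked and the final configuration with error $\rho/2$. The distance of $\mathcal D$ makes their labels equal, and the distance of $\mathcal C$ then makes their data equal. This is a contradiction.

So $z^J$ and $z^*$ differ in more than a $\rho/28$ fraction of all coordinates, and
$$\langle Z^J,z^*\rangle\le1-\rho/14+\varepsilon_0\le1-\rho/20.$$
This proves (iii) with $\zeta=\rho/80$. □
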